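# Trajectory Preferences Simulate Exact Reward Queries at Cubic Cost under Every Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for preference-based reinforcement learning (PbRL) grow with the number of states or with the complexity of the reward class, and both are enormous for generative models. We show that under a Gaussian reward prior they can be replaced by the query cost of planning. Consider any planner that evaluates $Q$ linear functionals of the true reward, exactly, in $L$ adaptive rounds. Tree search and episodic RL with per-step rewards are examples. We give a posterior sampling algorithm that sees only Bradley–Terry comparisons of whole trajectories and matches the planner's Bayesian simple regret, up to $\varepsilon$ and the rater's bias, after $\widetilde O(\kappa LQ^2/(\beta\varepsilon)^2)$ comparisons. Here $\beta$ is the rater's deliberateness and $\kappa$ is the link constant. The prior's mean and covariance are arbitrary, the dynamics are unknown, and the bound contains no dimension, coverage coefficient or information gain. We prove a matching lower bound in $L$, $Q$ and $\beta\varepsilon$. We also show that ordinary posterior sampling can need exponentially many comparisons for the same task.

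## 1 Introduction

Reinforcement learning from human feedback (RLHF) works with a weak signal: which of two complete trajectories a rater prefers. Many of the methods one would like to run, such as tree search or temporal-difference learning, use the reward of each individual step. A basic task for theory is to determine how much is lost between these two kinds of access.

Agnihotri et al. (2025) give a Bayesian formulation of best policy learning from the weaker signal. Rewards have a Gaussian prior, the dynamics are unknown, and the rater has limited competence. Their algorithm, PSPL, plans on two posterior samples and has the resulting trajectories compared. Its stated simple regret after $K$ comparisons is $\widetilde O(\sqrt{S^2AH^3/K})$, for $S$ states, $A$ actions and horizon $H$. For the generative models that motivate the problem, $S$ is exponential in $H$, and even someone who can evaluate the true reward must rely on approximate search. This suggests a different question: *if a good policy can be found by inspecting the true reward in a moderate number of places, can it be found from a moderate number of trajectory comparisons?*

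There are reasons to expect a negative answer. Per-step rewards are generally not identifiable from comparisons, and a search procedure may depend on them discontinuously. For worst-case reward classes, outcome feedback is exponentially weaker than per-step feedback (Chen et al., 2025).

We prove that the answer is positive for every Gaussian prior. When the planner asks a question, the learner compares trajectories from two posterior-sampled continuations of the planner. It then gives the planner a *sampled* answer and never revises it. If the true answer affects the return of what the planner will eventually do, the comparisons carry information about it. If it does not, a sampled answer is harmless, even when it changes every later step of the planner.

**Relevance to RLHF.** Under a Gaussian prior, anything that process supervision achieves with polynomially many exact reward evaluations can be achieved with polynomially many outcome preferences, provided that the range of rater scores is bounded. The learner's output also has almost the same law as the planner's. Requirements that do not involve the reward, such as staying close to a reference model, therefore carry over.

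The contributions are: (i) a posterior sampling algorithm that simulates any planner from trajectory preferences, with a dimension-free bound (Theorem 4.5); (ii) a lower bound showing that its $LQ^2/(\beta\varepsilon)^2$ cost is optimal up to logarithms (Theorem 6.1); and (iii) an exponential separation from PSPL, together with examples showing that the main restrictions cannot simply be dropped (Propositions 6.2 and 6.3).

**Related Work.** Trajectory feedback has been analyzed in tabular, linear and kernel models (Novoseller et al., 2020; Efroni et al., 2021; Saha et al., 2023; Pavlovic et al., 2026). The closest reduction is that of Wang et al. (2023). Its label cost is quadratic in the eluder dimension of the reward class, and it supplies per-step rewards only if single steps can be compared. The bounds of Jia et al. (2025) and Chen et al. (2025) for outcome supervision depend on coverage and on the size of the function classes; see also Ren and Xie (2026).

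Posterior sampling with a target other than the optimum was developed by Russo and Van Roy (2022). Running a given algorithm on posterior samples is the idea of Bayesian algorithm execution (Neiswanger et al., 2021; Cheng et al., 2024). The latter paper proves asymptotic consistency under a structural condition on the algorithm and shows that consistency can fail in general. Sellke and Valiant (2026) prove a competitive guarantee for Thompson sampling with independent arms, against policies that receive the same feedback.

Our proof combines an information-ratio argument (Russo and Van Roy, 2016) with resampling along a decision tree, in the spirit of O'Donnell et al. (2005). Preserving the input law of a black box is also the principle behind the reduction of Hartline and Lucier (2010). *We know of no earlier dimension-free simulation of exact reward queries by trajectory feedback.*

## 2 Preliminaries

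Consider an episodic MDP with horizon $H$ and finite state and action spaces of any size. The transition kernel and initial distribution are fixed, arbitrary and unknown. Any prior on them that is independent of the rewards is covered by conditioning. Policies may depend on the history.

**Trajectory embedding.** A known map $\phi$ sends trajectories to $\mathbb R^d$. The return of $\tau$ is $\langle\phi(\tau),\theta\rangle$. The usual case is $\phi(\tau)=\sum_h\phi(s_h,a_h)$, but we do not need additivity. Since $d$ is unrestricted, this model includes every Gaussian process on state-action pairs or on trajectories. For $u\in\mathbb R^d$, write
$$J_u(\pi)=\mathbb E_{\tau\sim\pi}\langle\phi(\tau),u\rangle,\qquad \operatorname{rng}(u)=\max_{\tau,\tau'}\langle\phi(\tau)-\phi(\tau'),u\rangle .$$

**Preference modeling.** The rater holds a reward vector $\vartheta$ and has known deliberateness $\beta>0$. It prefers $\tau$ to $\tau'$ with probability
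$$\sigma\big(\beta\langle\phi(\tau)-\phi(\tau'),\vartheta\rangle\big),\qquad \sigma(t)=(1+e^{-t})^{-1}.$$
Labels are independent given $\vartheta$. A *learner* runs episodes and submits pairs of trajectories that it has generated. As in Wang et al. (2023), it may submit a pair repeatedly, and every label counts as a comparison.

**Prior.** The pair $(\theta,\vartheta)$ is jointly Gaussian with a known, arbitrary mean and covariance. Three scales of this prior enter our bounds:
$$\omega^2=\max_{\tau,\tau'}\operatorname{Var}\langle\phi(\tau)-\phi(\tau'),\vartheta\rangle,\qquad R=\mathbb E\operatorname{rng}(\vartheta),\qquad b=\mathbb E\operatorname{rng}(\vartheta-\theta).$$
We call $b$ the rater's bias. In the model of Agnihotri et al. (2025), $\vartheta\sim\mathcal N(\theta,I/\lambda^2)$ and $\|\phi(\tau)\|_1\le B$, so $b\le 2B\sqrt{2\ln(2d)}/\lambda$. If $\vartheta=\theta$, then $b=0$.

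**Definition 2.1 (Planner).** An *$(L,Q)$-planner* is a randomized procedure that may run episodes and observe their trajectories. On at most $L$ occasions between episodes, it submits a matrix $V$ and receives $V\theta$ exactly. The matrices are chosen adaptively and have at most $Q$ rows in total. The planner finally outputs a policy. Its *state* $\xi$ consists of everything it has drawn and seen.

An RL algorithm that observes per-step rewards for $T$ episodes, updating between episodes, is a $(T,TH)$-planner. A planner may also query unvisited states, or linear combinations of rewards that correspond to no trajectory. No stability or continuity is assumed.

**Learning objective.** The Bayesian simple regret of a learner or planner with output $\widehat\pi$ is
$$\mathrm{SR}=\mathbb E\big[\max_\pi J_\theta(\pi)-J_\theta(\widehat\pi)\big].$$
Given a planner $\mathcal P$, we want a learner whose simple regret is close to $\mathrm{SR}(\mathcal P)$.

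## 3 The Committed PSPL Algorithm

The learner answers the planner on behalf of a *working reward* $w$. Initially $w=\theta$. The learner never observes $w$, but it maintains a Gaussian law $\nu$ for $(\vartheta,w)$. This law has means $m_\vartheta,m_w$ and covariance blocks $C_{\vartheta\vartheta},C_{\vartheta w},C_{ww}$, and it is updated in two ways.

**Measurement.** For a pair of trajectories with embedding difference $x$, the learner obtains a number $y$ and conditions $\nu$ according to the model
$$y=\langle x,\vartheta\rangle+\mathcal N(0,s^2).\tag{1}$$
Section 4.2 shows how to produce $y$ from labels.

**Commitment.** Suppose that the planner submits $V$, and that the covariance of $Vw$ under $\nu$ has rank $r$. Write $Vw=Vm_w+Fg$, where $F$ has full column rank and $g\sim\mathcal N(0,I_r)$ is an affine function of $Vw$. Put
$$G=\operatorname{Cov}_\nu(\vartheta,g),\qquad U=\operatorname{Cov}_\nu(w,g).$$
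The learner draws an independent $g'\sim\mathcal N(0,I_r)$, and the working reward becomes
$$w^+=w+U(g'-g).\tag{2}$$
Since $VU=F$, the answer $Vw^+=Vm_w+Fg'$ is known to the learner. Given $g'$, the pair $(\vartheta,w^+)$ is Gaussian, with parameters
$$m_w\leftarrow m_w+Ug',\qquad C_{ww}\leftarrow C_{ww}-UU^\top,\qquad C_{\vartheta w}\leftarrow C_{\vartheta w}-GU^\top.\tag{3}$$
The marginal of $\vartheta$ is unchanged.

**Algorithm 1: Committed Posterior Sampling for Preference Learning (CPSPL)**

1. **Input:** the prior, an $(L,Q)$-planner $\mathcal P$, and an integer $n\ge1$.
2. Let $\nu$ be the prior law of $(\vartheta,\theta)$. Run $\mathcal P$ until its first query, reaching state $\xi$.
3. For $\ell=1,\dots,L$:
   - (a) Draw $T$ uniformly from $\{0,\dots,n-1\}$, and perform steps (b) and (c) $T$ times.
   - (b) Independently for $i=0,1$, draw $w^{(i)}$ from the $w$-marginal of $\nu$. Finish a copy of $\mathcal P$ from $\xi$, answering its queries from $w^{(i)}$. Roll out its output to get $\tau^{(i)}$.
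   - (c) Measure $x=\phi(\tau^{(0)})-\phi(\tau^{(1)})$ and condition $\nu$ by (1).
   - (d) Commit to an answer to the pending query and update $\nu$ by (3). Give the answer to $\mathcal P$ and advance $\xi$ to the next query, or to termination.
4. **Output:** the policy $\widehat\pi$ returned by $\mathcal P$.

Copies of the planner use fresh randomness and run their episodes in the real environment. A planner that stops early is padded with empty queries.

**Remark 3.1.** Update (3) is not Bayesian conditioning. A sampled answer binds all future answers to the planner, but it is not treated as evidence about the rater. The planner therefore sees a consistent reward function with the prior law, while inference about $\vartheta$ remains exact.

## 4 Theoretical Analysis of CPSPL

We first analyze the algorithm when (1) holds exactly, and then replace these measurements by comparisons. Proofs are in Appendix A.

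### 4.1 A regret bound with Gaussian measurements

Let $\Phi(\xi,u)$ be the expected embedding of the trajectory obtained by finishing the planner from $\xi$, with answers from $u$, and rolling out its output. We track $\mathbb E\langle\vartheta,\Phi(\xi,w)\rangle$. This quantity starts at the planner's value and ends at the learner's. Only commitments change it.

**Lemma 4.1 (Cost of a commitment).** *Fix $\xi$ and $\nu$. Let $(\vartheta,w)\sim\nu$, define $w^+$ by (2), and generate $x$ as in steps (b) and (c). Then*
$$\mathbb E\langle\vartheta,\Phi(\xi,w)\rangle-\mathbb E\langle\vartheta,\Phi(\xi,w^+)\rangle\le\sqrt{\tfrac r2\,\mathbb E\|G^\top x\|^2}.$$

The quantity $\|G^\top x\|^2$ also controls how much a measurement reveals about the pending answer. It cannot remain large for long.

**Lemma 4.2 (Information in one round).** *Suppose that the pending query has rank $r$ at the start of a round, and perform $n$ measurements. Let $G_t$ be the matrix $G$ after $t$ measurements, and let $x_t$ be the next measured difference. The rank stays equal to $r$, and*
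$$\sum_{t=0}^{n-1}\|G_t^\top x_t\|^2\le r(\omega^2+s^2)\ln(1+n\omega^2/s^2).$$

This bound counts only information about the $r$ pending answers, which is why $d$ does not appear.

**Theorem 4.3.** *Suppose that the measurements satisfy (1) with independent noise and $s>0$. Let $\pi^{\mathcal P}$ be the output of $\mathcal P$ when it is answered from $\theta$. CPSPL makes at most $L(n-1)$ measurements, its output $\widehat\pi$ has the same law as $\pi^{\mathcal P}$, and*
$$\mathbb EJ_\vartheta(\pi^{\mathcal P})-\mathbb EJ_\vartheta(\widehat\pi)\le Q\sqrt{\frac{(\omega^2+s^2)\ln(1+n\omega^2/s^2)}{2n}}.\tag{4}$$

See Appendix A.1 for these three proofs.

### 4.2 Incorporating preference feedback

The logistic likelihood is not conjugate to the prior. We restore conjugacy by processing the labels before updating $\nu$.

**Lemma 4.4 (Gaussian measurements from labels).** *For $D>0$ and $\delta\in(0,1/2]$, there is a procedure that reads*
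$$m=O\big(e^D\ln^2((D+2)/\delta)\big)$$
*independent $\mathrm{Bernoulli}(\sigma(\Delta))$ labels and whose output is within total variation $\delta$ of $\mathcal N(\Delta,1)$ whenever $|\Delta|\le D$.*

The procedure lets the labels drive a random walk whose stationary law is a discrete Gaussian; see Appendix A.2. Choice-driven chains appear in Sanborn and Griffiths (2007), and the smoothing of discrete Gaussians is standard (Peikert, 2010). Dividing the output by $\beta$ approximates (1) with $s=1/\beta$. This gives our main result.

**Theorem 4.5.** *Let $\mathcal P$ be any $(L,Q)$-planner, let $0<\varepsilon\le R$, and put*
$$\kappa=\exp\Big(\beta R+2\beta\omega\sqrt{\ln(5R/\varepsilon)}\Big).$$
*With the parameters given in Appendix A.3, CPSPL uses at most*
$$K=\widetilde O\left(\frac{\kappa\,LQ^2}{\beta^2\varepsilon^2}\right)$$
*comparisons and satisfies*
$$\mathrm{SR}(\mathrm{CPSPL})\le \mathrm{SR}(\mathcal P)+\varepsilon+b.$$
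*It runs the planner at most $2K+1$ times. The law of its output is within total variation $(\varepsilon/R)^2$ of the law of $\pi^{\mathcal P}$. The notation $\widetilde O$ hides only an absolute constant and powers of logarithms of $L$, $Q$, $\kappa$, $R/\varepsilon$ and $1/(\beta\varepsilon)$.*

The factor $\kappa$ is the usual PbRL link constant $e^{\beta R}$, with a correction for Gaussian tails. We always have $\omega\le\sqrt{\pi/2}\,R$, so $\kappa=(R/\varepsilon)^{o(1)}$ as $\varepsilon/R\to0$ with $\beta R$ bounded.

If $\vartheta=\theta$, a planner can generate a label from one exact query. A learner with $K$ comparisons is then a $(K,K)$-planner, and we obtain a two-sided statement.

**Corollary 4.6.** *Let $\vartheta=\theta$ and $0<\varepsilon\le R$. Let $\mathrm{SR}_{\rm pref}(K)$ be the infimum of the simple regret over learners with $K$ comparisons. Let $\mathrm{SR}_{\rm lin}(Q)$ be the infimum over $(Q,Q)$-planners. For every Gaussian prior and every $Q$, some $K=\widetilde O(\kappa Q^3/(\beta\varepsilon)^2)$ satisfies*
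$$\mathrm{SR}_{\rm lin}(K)\le\mathrm{SR}_{\rm pref}(K)\le\mathrm{SR}_{\rm lin}(Q)+\varepsilon .$$

**Remark 4.7.** The case $H=1$ of Theorem 4.3 is a statement about maximizing an arbitrary Gaussian process on a finite set. Take $s=\omega$, adding noise artificially. Then $\widetilde O(\omega^2LQ^2/\varepsilon^2)$ function values achieve, up to $\varepsilon$, whatever $Q$ arbitrary linear measurements achieve in $L$ rounds. Krieg and Ullrich (2021) compare the same two kinds of information for $L_2$-approximation.

## 5 A Practical Implementation

**Computation.** CPSPL never needs a $d$-dimensional sample. It uses only the means and covariances of scalars $\langle v,w\rangle$ and $\langle x,\vartheta\rangle$. Every update is a low-rank correction, so these moments can be computed from the prior by replaying the stored updates, as in Gaussian process regression. The samples $w^{(i)}$ can be generated one query at a time by conditioning on the earlier answers. Apart from running the planner and processing labels, the algorithm needs $\operatorname{poly}(L,Q,n)$ real arithmetic operations and evaluations of the prior mean and covariance.

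**Offline information.** Any side information that leaves $(\theta,\vartheta)$ Gaussian can be absorbed into the prior and given to the planner. One example is a pretrained reward model with Gaussian error. Offline pairs with $m$ labels each and score gaps at most $D$ can be put in this form by Lemma 4.4, with total variation error $\delta$ per pair. A dataset with one label per pair gives a non-Gaussian informed prior, which Theorem 4.5 does not cover.

## 6 Lower Bounds

We address three questions: (i) Is the cost $LQ^2$ necessary? (ii) Is commitment needed? (iii) Can the assumptions be removed? Throughout, $\vartheta=\theta$.

**Optimality of the rate.** Each round of adaptivity must be paid for separately.

**Theorem 6.1.** *Let $\beta,\varepsilon>0$, let $L,k$ be positive integers, and let $Q=Lk$. There is a known deterministic MDP with a Gaussian prior and $3\varepsilon\le R\le10\varepsilon$, and an $(L,Q)$-planner $\mathcal P$ that queries only per-step rewards, with the following property. If*
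$$K\le\frac{LQ^2}{512\,\beta^2\varepsilon^2}\qquad\text{and}\qquad k\ge16+32\ln(2K+1),$$
*then every learner with $K$ comparisons has simple regret greater than $\mathrm{SR}(\mathcal P)+\varepsilon$.*

In this instance $\kappa=O(1)$ whenever $\beta\varepsilon\le1$. Theorem 4.5 is therefore tight up to logarithms in that range. Taking $k$ logarithmic shows that the exponent $3$ in Corollary 4.6 cannot be lowered.

**Value of commitment.** Without commitment, posterior sampling can keep restarting its search. The mechanism is the one observed by Russo and Van Roy (2022) for bandits with infinitely many arms.

**Proposition 6.2.** *For every $k$ there is a known deterministic MDP with a Gaussian prior and $R\le6$, and a $(2,k+1)$-planner with expected return $\sqrt{2/\pi}$, such that the following holds. Suppose that each of $K\le2^k$ comparisons is generated by planning on two independent draws from the exact posterior, either optimally, as in PSPL, or with this planner. Then every output rule has expected return at most*
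$$2\sqrt{\big(1+\ln(2K+1)\big)/k}.$$

For fixed $\beta$, these methods need $e^{\Omega(k)}$ comparisons to reach expected return $1/2$. CPSPL needs $\widetilde O(k^2)$.

**Role of the assumptions.** The following elementary examples mark the limits of Theorem 4.5. Parts (a) and (c) are simple Bayesian counterparts of obstructions in Chen et al. (2025) and Wang et al. (2023), respectively.

**Proposition 6.3.**

*(a) Under a non-Gaussian prior, one per-step reward query can yield return $1$, while every learner with $K$ comparisons has expected return at most $(2K+1)2^{-h}$, where $h=H-O(1)$.*

*(b) If the planner may query transitions, $O(h\log h)$ queries can yield expected return at least $0.9$, while every learner with $K$ episodes has expected return at most $(K+1)2^{-h}$. Again $h=H-O(1)$. This holds with known rewards and independent transitions.*

*(c) For $\beta=1$ and every $c>0$, there is a known stochastic MDP with a Gaussian prior and $R\le2c+1$ in which one query yields expected return $1/\sqrt{2\pi}$, while every learner with $K$ comparisons has expected return at most $4Ke^{-c}$.*

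See Appendices A.4 and A.5 for the proofs.

## 7 Conclusion

Under a Gaussian prior, trajectory preferences can replace arbitrary exact linear queries to the reward, at a cost that is cubic in the number of queries and independent of the size of the problem. The cubic cost is optimal. The result requires a known rater model and repeated labels, and an exponential dependence on $\beta R$ is unavoidable with stochastic dynamics. We leave open whether that dependence can be removed for deterministic dynamics. We also leave open an extension to log-concave priors, which would cover arbitrary offline preference datasets.

## A Appendix

### A.1 Analysis with Gaussian measurements

**Proof of Lemma 4.1.** Write $\Phi(u)=\Phi(\xi,u)$. This function is bounded, since there are finitely many trajectories. By Gaussian regression,
$$\vartheta=\vartheta^\circ+Gg,\qquad w=w^\circ+Ug,$$
where $(\vartheta^\circ,w^\circ)$ is independent of $g$. Thus $w^+=w^\circ+Ug'$. The pair $(\vartheta^\circ,w^+)$ has the same law as $(\vartheta^\circ,w)$, and $g$ is centered and independent of $w^+$. Hence
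$$\mathbb E\langle\vartheta,\Phi(w^+)\rangle=\mathbb E\langle\vartheta^\circ,\Phi(w)\rangle .$$
The difference in the lemma therefore equals
$$\mathbb E\langle Gg,\Phi(w)\rangle=\mathbb E\big\langle g,G^\top(\Phi(w)-\mathbb E\Phi(w))\big\rangle\le\sqrt{r\operatorname{tr}\big(G^\top\operatorname{Cov}(\Phi(w))\,G\big)},$$
by Cauchy–Schwarz. In step (b), $\Phi(w^{(i)})$ is the conditional mean of $\phi(\tau^{(i)})$ given $w^{(i)}$, and the two trajectories are i.i.d. Therefore
$$\operatorname{Cov}(\Phi(w))\preceq\operatorname{Cov}(\phi(\tau^{(0)}))=\tfrac12\mathbb E[xx^\top].$$
Substituting proves the lemma. ∎

**Proof of Lemma 4.2.** Assume $r\ge1$, since otherwise there is nothing to prove. Neither type of update increases $C_{\vartheta\vartheta}$. So $\operatorname{Var}_\nu\langle x,\vartheta\rangle\le\omega^2$ at all times, for every embedding difference $x$.

Let $z$ be the vector $g$ at the start of the round, and let $S_t$ be its covariance after $t$ measurements. Thus $S_0=I_r$. At the start of the round, write $(\vartheta,w)$ as an affine function of a standard Gaussian vector $\zeta$. Then $\langle x_t,\vartheta\rangle$ equals $\langle a_t,\zeta\rangle$ plus a constant, with $\|a_t\|\le\omega$. After $t\le n$ measurements, the precision matrix of $\zeta$ is
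$$I+s^{-2}\sum_{i<t}a_ia_i^\top\preceq(1+n\omega^2/s^2)I.$$
Consequently,
$$S_t\succeq(1+n\omega^2/s^2)^{-1}I_r.\tag{5}$$
In particular, the rank stays equal to $r$.

Let the subscript $t$ denote moments after $t$ measurements, with $x_t$ held fixed. The vector $g$ is unique up to an orthogonal transformation, which does not affect $\|G^\top x\|$. We may therefore take $g=S_t^{-1/2}(z-\mathbb E_tz)$. The next measurement $y_t$ then has $\operatorname{Cov}_t(z,y_t)=S_t^{1/2}G_t^\top x_t$. Gaussian conditioning and the matrix determinant lemma give
$$\frac{\det S_{t+1}}{\det S_t}=1-\frac{\|G_t^\top x_t\|^2}{\operatorname{Var}_t(y_t)}\le\exp\left(-\frac{\|G_t^\top x_t\|^2}{\omega^2+s^2}\right).$$
Multiply over $t<n$ and apply (5). ∎

**Proof of Theorem 4.3.** Let $\xi_\ell$ and $w_\ell$ be the planner state and working reward at the start of round $\ell$. Thus $w_1=\theta$, the vector $w_{\ell+1}$ is defined by (2), and $\xi_{\ell+1}$ is terminal when $\ell=L$.

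*The stored law is exact.* We claim that, given the learner's history, the law of $(\vartheta,w)$ is $\nu$. This holds initially. The draw of $T$, the samples $w^{(i)}$, and all planner steps and episodes are conditionally independent of $(\vartheta,w)$ given the preceding history, so they preserve the claim. Measurements preserve it by Gaussian conditioning. Commitments preserve it because $g'$ is independent and (3) gives the law of the affine image (2).

*The planner sees the prior.* Condition on the history just before $g'$ is drawn, which includes $\xi_\ell$. As in the proof of Lemma 4.1, $w_{\ell+1}$ and $w_\ell$ have the same conditional law. Hence $(\xi_\ell,w_{\ell+1})$ has the law of $(\xi_\ell,w_\ell)$. The state $\xi_{\ell+1}$ is generated from $\xi_\ell$, the answer $Vw_{\ell+1}$, and fresh randomness. By induction, $(\xi_\ell,w_\ell)$ has the joint law of the planner's state and $\theta$ in a run with true answers. In particular, $\widehat\pi$ and $\pi^{\mathcal P}$ have the same law.

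*The loss in value.* Put $\Psi_\ell=\mathbb E\langle\vartheta,\Phi(\xi_\ell,w_\ell)\rangle$. Then
$$\Psi_1=\mathbb EJ_\vartheta(\pi^{\mathcal P}),\qquad \Psi_{L+1}=\mathbb EJ_\vartheta(\widehat\pi).$$
Averaging over the fresh randomness that produces $\xi_{\ell+1}$ gives
$$\Psi_{\ell+1}=\mathbb E\langle\vartheta,\Phi(\xi_\ell,w_{\ell+1})\rangle .$$
Measurements change neither $\xi_\ell$ nor $w_\ell$. We may thus apply Lemma 4.1 conditionally on the history just before the commitment.

Let $r_\ell$ be the rank in round $\ell$, and let $\mathbb E^\ell$ denote expectation given the history at the start of that round. For the analysis, extend the round's measurement sequence to length $n$. The uniform index $T$ is independent of this sequence. Jensen's inequality and Lemma 4.2 give
$$\Psi_\ell-\Psi_{\ell+1}\le\mathbb E\sqrt{\frac{r_\ell}{2n}\,\mathbb E^\ell\sum_{t<n}\|G_t^\top x_t\|^2}\le\mathbb E[r_\ell]\sqrt{\frac{(\omega^2+s^2)\ln(1+n\omega^2/s^2)}{2n}}.$$
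Summing over $\ell$ and using $\sum_\ell r_\ell\le Q$ proves (4). ∎

### A.2 Constructing Gaussian measurements

**Proof of Lemma 4.4.** Set
$$v=\lceil2\ln(6/\delta)\rceil,\qquad M=\lceil v(D+1)\rceil,\qquad m=\lceil30ve^D\ln(2M/\delta)\rceil.$$
Start a walk on $\{-M,\dots,M\}$ at $0$, and read one label per step. From position $j$:

- on label $1$, move to $j+1$ with probability $\sigma(-(j+\frac12)/v)$;
- on label $0$, move to $j-1$ with probability $\sigma((j-\frac12)/v)$.

Otherwise stay in place, and suppress moves that leave the interval. After $m$ steps, output $j/v$ plus independent $\mathcal N(0,1-1/v)$ noise.

*Stationary law.* Let $p=\sigma(\Delta)$, and let $u_j$ and $d_j$ be the probabilities of moving up and down. For $-M\le j<M$,
$$u_j/d_{j+1}=\exp\big(\Delta-(j+\tfrac12)/v\big).$$
By detailed balance, the stationary law is proportional to $f_v(j-v\Delta)$, where $f_a$ is the $\mathcal N(0,a)$ density.

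*Mixing.* Couple walks from all starting points with a common uniform variable. Move up if it is below $u_j$, and down if it is above $1-d_j$. The sequence $u_j\le p$ is decreasing, and the sequence $d_j\le1-p$ is increasing. Adjacent walks therefore either merge or remain adjacent. They merge with probability
$$(u_j-u_{j+1})+(d_{j+1}-d_j)\ge\frac1v\min_{|t|\le D+2}\sigma'(t)\ge\frac{e^{-D}}{30v}.$$
Suppressed boundary moves only increase the left side. The distance from $0$ to any starting point is at most $M$. After $m$ steps, our walk is thus within total variation $M\exp(-me^{-D}/(30v))\le\delta/2$ of stationarity.

*Truncation.* Put $Z_a(c)=\sum_{j\in\mathbb Z}f_a(j-c)$. Poisson summation gives, for $a\ge1$,
$$|Z_a(c)-1|\le2\sum_{i\ge1}e^{-2\pi^2ai^2}\le3e^{-2\pi^2a}.\tag{6}$$
Consider the untruncated law $f_v(j-v\Delta)/Z_v(v\Delta)$ on $\mathbb Z$. If $|j|>M$, then $|j-v\Delta|\ge v+1$. These points have total mass at most $4\int_v^\infty f_v\le2e^{-v/2}$. This bounds the distance between the stationary and untruncated laws.

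*Smoothing.* Under the untruncated law, $v$ times the output has density
$$\frac{\sum_jf_v(j-v\Delta)f_{v^2-v}(t-j)}{Z_v(v\Delta)}=f_{v^2}(t-v\Delta)\,\frac{Z_{v-1}(c_t)}{Z_v(v\Delta)}$$
for some real $c_t$, by completing the square. By (6), the last ratio is at least $1-6e^{-2\pi^2(v-1)}\ge1-e^{-v/2}$. This output is therefore within $e^{-v/2}$ of $\mathcal N(\Delta,1)$.

The three errors sum to at most $\delta/2+3e^{-v/2}\le\delta$. ∎

### A.3 Proof of Theorem 4.5

*Parameters.* Let $s=1/\beta$, $a=\beta^2\omega^2$ and $X=Q^2(\omega^2+\beta^{-2})/\varepsilon^2$. Let $n$ be the least positive integer with $n\ge2X\ln(1+na)$. Then the right side of (4) is at most $\varepsilon/2$. Produce measurements by Lemma 4.4, with
$$D=\ln\kappa,\qquad \delta_0=\Big(\frac{\varepsilon}{5R}\Big)^2,\qquad\delta=\frac{\delta_0}{Ln}.$$

*Number of comparisons.* If $n=1$, no comparisons are made. Otherwise, minimality gives $n-1<2X\ln(1+(n-1)a)$. Since $\ln(1+t)\le\sqrt t$, we get $(n-1)a\le4X^2a^2$, and hence
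$$n-1\le2X\ln(1+4X^2a^2).$$
Also $\beta\omega\le D$, so $X\le(1+D^2)Q^2/(\beta\varepsilon)^2$. The total $K=L(n-1)m$ therefore has the stated order. The planner is run at most $2L(n-1)+1$ times.

*The range.* The variable $\operatorname{rng}(\vartheta)$ is an $\omega$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the Gaussian Poincaré inequality give
$$\Pr(\operatorname{rng}(\vartheta)>R+t)\le e^{-t^2/(2\omega^2)},\qquad\operatorname{Var}(\operatorname{rng}(\vartheta))\le\omega^2 .$$
Thus $\Pr(\beta\operatorname{rng}(\vartheta)>D)\le\delta_0$. For a difference $x$ of maximal variance, $R\ge\mathbb E|\langle x,\vartheta\rangle|\ge\omega\sqrt{2/\pi}$. Hence $\mathbb E[\operatorname{rng}(\vartheta)^2]\le3R^2$.

*Coupling.* Run the algorithm alongside the ideal version of Theorem 4.3, with the same $(\theta,\vartheta)$. Call their outputs $\widehat\pi$ and $\widetilde\pi$. If $\beta\operatorname{rng}(\vartheta)\le D$ and the histories agree so far, their next measurements can be coupled to agree with probability at least $1-\delta$. So $\Pr(\widehat\pi\ne\widetilde\pi)\le2\delta_0$, which proves the total variation claim. By Cauchy–Schwarz,
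$$\mathbb E\big[J_\vartheta(\widetilde\pi)-J_\vartheta(\widehat\pi)\big]\le\mathbb E\big[\operatorname{rng}(\vartheta)\mathbf 1\{\widehat\pi\ne\widetilde\pi\}\big]\le R\sqrt{6\delta_0}\le\varepsilon/2.$$
Together with (4), this gives $\mathbb E[J_\vartheta(\pi^{\mathcal P})-J_\vartheta(\widehat\pi)]\le\varepsilon$. Finally, for any two policies,
$$J_\theta(\pi)-J_\theta(\pi')\le J_\vartheta(\pi)-J_\vartheta(\pi')+\operatorname{rng}(\vartheta-\theta).$$
Taking expectations completes the proof. ∎

### A.4 Proofs of Theorem 6.1 and Proposition 6.2

**Stronger feedback.** A standard logistic variable has the law of $\Lambda Z$, where $Z\sim\mathcal N(0,1)$ and $\Lambda>0$ are independent (Andrews and Mallows, 1974). Its density is therefore
$$\mathbb E[\Lambda^{-1}f_1(t/\Lambda)]=\sigma'(t)=\tfrac14-\tfrac1{16}t^2+O(t^4).$$
Letting $t\to0$ gives $\mathbb E\Lambda^{-1}=\sqrt{2\pi}/4$. Fatou's lemma applied to the second-order term gives $\mathbb E\Lambda^{-3}\le\sqrt{2\pi}/8$. By Cauchy–Schwarz, $\mathbb E\Lambda^{-2}\le1/2$.

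For each comparison, draw a fresh $\Lambda$ and reveal it. Also reveal the returns of both trajectories, with independent Gaussian noises of precision $2\beta^2/\Lambda^2$. The sign of the difference between these observations has exactly the Bradley–Terry law. It thus suffices to consider $2K$ Gaussian observations of returns, whose total precision has expectation at most $2K\beta^2$.

The next lemma limits the gain from choosing among many partly explored options.

**Lemma A.1.** *Let $(\theta_u)$ be finitely many independent $\mathcal N(0,I_k)$ vectors. Make at most $N$ adaptive linear observations with Gaussian noise of known variance, each involving one vector. Let $\mathcal N(\mu_u,C_u)$ be the resulting posterior of $\theta_u$. For every index $\hat u$ chosen from the history,*
$$\mathbb E\|\mu_{\hat u}\|^2\le2\,\mathbb E\operatorname{tr}(I-C_{\hat u})+4\ln(N+1).$$

*Proof.* Define
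$$W_u=\mathbb E\big[2^{-k/2}e^{\|\theta_u\|^2/4}\mid\text{history}\big]=\det(2I-C_u)^{-1/2}\exp\big(\tfrac12\mu_u^\top(2I-C_u)^{-1}\mu_u\big).$$
Each $W_u$ has mean $1$, and $W_u=1$ if $u$ is unobserved. The sum of $W_u$ over observed indices therefore has mean at most $N$, so $\mathbb EW_{\hat u}\le N+1$. Since $0\preceq C_u\preceq I$,
$$\ln W_u\ge\tfrac14\|\mu_u\|^2-\tfrac12\operatorname{tr}(I-C_u).$$
Apply Jensen's inequality to $\ln W_{\hat u}$. ∎

**Proof of Theorem 6.1.** The actions are $\pm1$, the horizon is $Q$, and the state is the sequence of past actions. Split a trajectory into blocks $a^1,\dots,a^L\in\{\pm1\}^k$. Call the prefix $u_\ell=(a^1,\dots,a^{\ell-1})$ a node of level $\ell$. Each node $u$ carries an independent $\theta_u\sim\mathcal N(0,I_k)$. Step $i$ of block $\ell$ pays $\gamma a^\ell_i\theta_{u_\ell,i}$, where $\gamma=4\varepsilon/Q$.

In each round, the planner queries the $k$ rewards that determine the current node's vector, and follows its signs. Its expected return is $\gamma Q\sqrt{2/\pi}>3\varepsilon$, so $R\ge3\varepsilon$. There are $2^Q$ returns, each centered with variance $\gamma^2Q$. Hence $R\le2\gamma Q\sqrt{2\ln2}\le10\varepsilon$.

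Give a learner the stronger feedback. By sampling from its output policy, we may assume that it outputs a trajectory, with blocks $\hat a^\ell$ and nodes $\hat u_\ell$. Let $P_\ell$ be the total precision of the observations whose trajectories pass through $\hat u_\ell$ and then use a block other than $\hat a^\ell$. A trajectory leaves the output path at most once, so
$$\sum_\ell\mathbb EP_\ell\le2K\beta^2.\tag{7}$$

Fix $\ell$. For the analysis, add the vectors of all other levels to the history. Every observation then concerns a single node of level $\ell$, so Lemma A.1 applies with $N=2K$. The posterior precision at $\hat u_\ell$ has the form
$$I+E+c\,\hat a^\ell(\hat a^\ell)^\top,\qquad E\succeq0,\quad\operatorname{tr}E=\gamma^2kP_\ell,\quad c\ge0.$$
We have $\operatorname{tr}(I-(I+E)^{-1})\le\operatorname{tr}E$. By the Sherman–Morrison formula, the rank-one term lowers the trace of the inverse by at most $1$. Hence $\operatorname{tr}(I-C_{\hat u_\ell})\le1+\gamma^2kP_\ell$.

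The expected reward of block $\ell$ is therefore
$$\gamma\,\mathbb E\langle\hat a^\ell,\mu_{\hat u_\ell}\rangle\le\gamma\sqrt k\,\sqrt{2+4\ln(2K+1)+2\gamma^2k\,\mathbb EP_\ell}.$$
Sum over $\ell$, using concavity and (7). The learner's expected return is at most
$$\gamma Q\sqrt{\frac{2+4\ln(2K+1)}k+\frac{4\gamma^2\beta^2K}L}\le4\varepsilon\sqrt{\frac18+\frac18}=2\varepsilon.$$
This is more than $\varepsilon$ below the planner's return. ∎

**Proof of Proposition 6.2.** Let $M=6k4^k$. The first action chooses a group $j\in\{1,\dots,M\}$, and the next $k$ actions choose $a\in\{\pm1\}^k$. The return is
$$\theta_0+\langle a,\theta_j\rangle/k,$$
where $\theta_0\sim\mathcal N(0,1)$ and the vectors $\theta_j\sim\mathcal N(0,I_k)$ are independent. The common term $\theta_0$ has mean zero and cancels from comparisons, so we omit it from the stronger feedback. We have $R\le2\sqrt{2\ln(M2^k)/k}\le6$.

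The planner queries $\theta_0$ and uses its quantile to choose a uniform group $j$. It then queries $\theta_j$ and follows its signs. Its expected return is $\sqrt{2/\pi}$.

We claim that, under either sampling rule, some group is visited twice with probability at most $6K^2/M\le1/k$. With the planner, the posterior of $\theta_0$ never changes. The sampled groups are then i.i.d. uniform, and the claim follows from a union bound.

With optimal planning, each sampled group has the posterior law of $j^\star=\arg\max_j\|\theta_j\|_1$. List the group vectors in order of first visit, followed by the unvisited ones in index order. This list is i.i.d., so $j^\star$ is among its first $2K$ entries with probability $2K/M$. Each sample therefore lands in a group from an earlier comparison with probability at most $2K/M$. By exchangeability of the unvisited groups, the two samples of a comparison land in the same new group with probability at most $1/(M-2K)$. The total is at most
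$$\frac{4K^2}M+\frac K{M-2K}\le\frac{6K^2}M,$$
which proves the claim.

If no group is visited twice, then $\operatorname{tr}(I-C_j)\le1$ for every $j$. This trace is always at most $k$. For the output $(\hat j,\hat a)$, Lemma A.1 thus gives $\mathbb E\|\mu_{\hat j}\|^2\le4+4\ln(2K+1)$. The expected return is $\mathbb E\langle\hat a,\mu_{\hat j}\rangle/k\le\sqrt{\mathbb E\|\mu_{\hat j}\|^2/k}$, as required. ∎

### A.5 Proof of Proposition 6.3

**(a)** Draw $j$ uniformly from $\{0,\dots,2^h-1\}$. The first two steps involve no choice and pay $j2^{-h}$ and $-j2^{-h}$. The next $h$ binary actions earn a final reward of $1$ if they spell $j$, and $0$ otherwise. Querying the first reward reveals $j$.

Labels are fair coins until a compared trajectory spells $j$. Couple the learner with a run in which all labels are fair coins. The at most $2K+1$ trajectories compared or output in that run are independent of $j$. A union bound gives the claim.

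**(b)** Take a tree of depth $h$ and branching factor $q=\lceil\log_2(10h)\rceil$. The first action selects a leaf. Each non-root node is independently open with probability $1/2$. An open node leads to its parent, and a closed node leads to a sink. Reaching the root pays $1$.

A planner with transition queries works down from the root, examining all $q$ children and selecting an open one. With $qh$ queries, it finds an open path with probability at least $1-h2^{-q}\ge0.9$.

For a learner, let $N_i$ count the distinct nodes of height $i$ reached during its $K$ episodes and one evaluation episode. When a node is first reached, its status is independent of the past. Every reached node of height $i+1$ has a reached, open child. Thus $\mathbb EN_{i+1}\le\frac12\mathbb EN_i$. Since $N_0\le K+1$, the root is reached with probability at most $(K+1)2^{-h}$.

**(c)** One action gives a fixed trajectory with return $\theta_1\sim\mathcal N(0,1)$. The other gives one of two trajectories, with known returns $c$ and $-c$, each with probability $1/2$. Querying $\theta_1$ yields expected return $\mathbb E\max(\theta_1,0)=1/\sqrt{2\pi}$.

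Consider the fixed order that places the first trajectory between the other two. Given $\theta_1$, a comparison of distinct trajectories contradicts this order with probability at most $e^{|\theta_1|-c}$. Couple the learner with a run in which the order is never contradicted. The output of that run is independent of $\theta_1$ and has expected return $0$. The values of any two policies differ by at most $|\theta_1|$. Hence the learner's expected return is at most
$$Ke^{-c}\,\mathbb E\big[|\theta_1|e^{|\theta_1|}\big]\le4Ke^{-c}.\qquad∎$$
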